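\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Problem}{Problem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Bf}{\mathcal{B}_{ff}}
\newcommand{\Bt}{\tilde{\mathcal{B}}_{ff}}

\begin{document}
\title{Sharp Agentwise Error Bounds for Bearing-based Formation Control and Network Localization with Time-varying Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how far a single agent of an undirected, bearing localizable network with fixed leaders can be displaced when every follower is disturbed. For the linear localization protocol, and for the bearing-only formation law at small amplitudes, let $\Gamma_c$ and $\Gamma_v$ be the worst-case gains for constant and for time-varying disturbances. We prove that the largest value of $\Gamma_v/\Gamma_c$ over networks of at most $n$ agents has the exact order $\sqrt n/\log^2 n$, whereas this ratio is one for consensus. If the agents are uniformly separated in $\mathbb{R}^d$ and have bounded sensing range, then $\Gamma_v\le C(\Gamma_c/\log^2(2+\Gamma_c))^{1+d/4}$ for every $n$, and this order is also attained. Under the same geometric conditions, the nonlinear formation law has a global linear error bound, with gain and disturbance tolerance independent of $n$, if and only if the smallest eigenvalue of the grounded bearing Laplacian is bounded away from zero.
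\end{abstract}

\begin{IEEEkeywords}
Bearing Laplacian, formation control, network localization, peak-to-peak gain, scalability.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{B}{earing} measurements allow a group of agents to hold a formation, or to compute its own positions, without range sensors. For undirected networks with fixed leaders, two protocols have become standard: the gradient bearing-only formation law \cite{tron,zhao19} and the linear localization protocol \cite{zhao16}. Both work in any dimension, and their analysis rests on the smallest eigenvalue $\lambda$ of the follower block of the bearing Laplacian.

Robustness was first studied for constant perturbations, such as measurement errors \cite{zhao16} and input offsets \cite{zhao17}. Bae, Kwon, Lim, and Ahn \cite{bae} allowed time-varying disturbances and computed ultimate bounds that a designer can compare with an error tolerance. Suppose that each of the $n_f$ followers is disturbed by at most $F$. Their localization bound is then of order $\sqrt{n_f}F/\lambda$. Their formation bound requires $\sqrt{n_f}F$ to be less than a multiple of $\lambda$, grows with the norm of the target configuration, and assumes that neighbors never collide. Later works reject disturbances by changing the controller, through internal models \cite{cheng} or adaptive sliding modes \cite{trinh}.

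However, a tolerance is usually imposed on each agent, and this raises two questions about the standard protocols. Must the error of an individual agent grow with the size of the network? Is a time-varying disturbance actually more harmful than a constant one? The Euclidean norm of the stacked error cannot decide the second question, because in that norm both localization gains equal $1/\lambda$. For consensus the two gains coincide even agent by agent, since the system is positive \cite{rantzer}. Bearing Laplacians do not have this positivity. The first question belongs to scalable input-to-state stability, for which sufficient conditions in terms of the individual subsystems are known \cite{besselink,silva}. Spatial decay of inverses and exponentials of sparse matrices \cite{demko,motee} also gives qualitative size independence for linear systems. These results do not provide the sharp rates, or a global statement for the bearing-only law.

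The main contribution of this paper is an answer to both questions. Let $\Gamma_c$ and $\Gamma_v$ denote the agentwise gains for constant and time-varying disturbances, either of the localization protocol or of the linearized formation law.
\begin{enumerate}
\item Every localizable network satisfies
\[
\Gamma_v\le C\,\Gamma_c\,\sqrt n/\log^2 n .
\]
With unit spacing and bounded range in $\mathbb{R}^d$, it also satisfies
\[
\Gamma_v\le C\big(\Gamma_c/\log^2(2+\Gamma_c)\big)^{1+d/4}.
\]
In every dimension, one family of networks attains both bounds up to constants, including the logarithms (Theorems \ref{t:upper} and \ref{t:lower}).
\item For both systems, we bound the error of each agent explicitly by a distance-discounted sum of the disturbances. For the nonlinear law, the bound holds below an explicit disturbance threshold, from every initial condition, and without a collision assumption (Theorems \ref{t:form} and \ref{t:loc}).
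\item With unit spacing and bounded range, size-independent gain is equivalent to a uniform lower bound on $\lambda$ (Corollary \ref{c:equiv}). Without the range bound this fails for localization, even if the degrees and $\Gamma_c$ are bounded (Theorem \ref{t:tree}).
\end{enumerate}
The exponential weights in our proofs go back to Combes and Thomas \cite{combes} and Davies \cite{davies}. The use of polynomial approximation to estimate a matrix function follows \cite{demko}.

Section \ref{s:pre} collects the notation and tools. Sections \ref{s:form} and \ref{s:loc} treat formation control and localization. Section \ref{s:ex} constructs the worst-case networks, and Section \ref{s:con} concludes.

\section{Preliminaries}\label{s:pre}
\subsection{Basic graph theory}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph on $n\ge3$ agents, divided into leaders $\mathcal V_L$ and followers $\mathcal V_F$. Its maximum degree is $\Delta$, and $\dist(i,j)$ is the graph distance. Given an orientation with incidence matrix $H$, we set $\bar H=H\otimes I_d$, where $d\ge2$. The target positions, or the true positions in localization, are distinct points $p_i^*\in\mathbb{R}^d$. We write
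\[
z^*=\bar Hp^*,\quad g_k^*=z_k^*/\|z_k^*\|,\quad P_k=I_d-g_k^*g_k^{*T}.
\]
The unit of length and the \textit{range} $R$ are chosen so that
\begin{equation}\label{e:range}
\|p_i^*-p_j^*\|\ge1\ \ (i\ne j),\qquad \|z_k^*\|\le R\ \ (k\in\mathcal E).
\end{equation}
By comparing volumes, at most $(2hR+1)^d$ agents lie within graph distance $h$ of any agent. Hence $\Delta\le(2R+1)^d$, and summation by parts gives
\begin{equation}\label{e:vol}
\sum_j(1+\gamma)^{-\dist(i,j)}\le C(d,R)\gamma^{-d},\qquad 0<\gamma\le1 .
\end{equation}

A vector $v=(v_i)_{i\in\mathcal V_F}$ is always extended by zero to the leaders. The Euclidean and spectral norms are denoted by $\|\cdot\|$. We put $\|v\|_\infty=\max_i\|v_i\|$ and use the same symbol for the induced matrix norm. The positive constants $c,C$ may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

\subsection{Background knowledge}
Define $(Av)_k=P_k(\bar Hv)_k$. The follower block of the bearing Laplacian is $\Bf=A^TA$. The network is \textit{bearing localizable} if and only if $\Bf$ is positive definite \cite{zhao16}, and we assume this throughout. Let
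\[
\lambda=\lambda_{\min}(\Bf),\quad \rho_i=\|[\Bf^{-1}]_{ii}\|,\quad \rho=\max_i\rho_i .
\]
The number $\rho_i$ is an analogue of the effective resistance in \cite{barooah}. We have $\lambda\le\Delta$ and $\rho\le1/\lambda$, and the Cauchy--Schwarz inequality gives $\|v_i\|^2\le\rho_i\|Av\|^2$.

A \textit{bearing of} $z\in\mathbb{R}^d$ means $z/\|z\|$ if $z\neq0$, and any vector of norm at most one if $z=0$. The next lemma is an edgewise form of estimates in \cite{zhao19}.

\begin{Lemma}\label{l:edge}
Let $g$ and $\tilde g$ be bearings of $z$ and $\tilde z\ne0$. Then
\begin{align*}
(z-\tilde z)^T(g-\tilde g)&\ge\tfrac12\|\tilde z\|\,\|g-\tilde g\|^2,\\
\|z\|-\tilde g^Tz&=\tfrac12\|z\|\,\|g-\tilde g\|^2,\\
\|(I_d-\tilde g\tilde g^T)z\|&\le\|z\|\,\|g-\tilde g\| .
\end{align*}
\begin{proof}
Substitute $z=\|z\|g$ and $\tilde z=\|\tilde z\|\tilde g$. The first left side equals $(\|z\|+\|\tilde z\|)(1-g^T\tilde g)$. Moreover, $1-g^T\tilde g\ge\frac12\|g-\tilde g\|^2$, with equality if $z\neq0$. This gives the first two claims. The third holds because the projection annihilates $\tilde g$.
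\end{proof}
\end{Lemma}

For a follower $i$ and a parameter $Z\ge1$, define the weights
\begin{equation}\label{e:weights}
\gamma=\frac1{23}\sqrt{\frac{\lambda}{Z\Delta}},\qquad \omega_j=(1+\gamma)^{-\dist(i,j)} .
\end{equation}
For an edge $k$, let $\bar\omega_k$ be the smaller of the weights of its endpoints. Products such as $\omega v$ are taken blockwise.

\begin{Lemma}\label{l:weight}
For every follower vector $v$ and edge vector $\psi$,
\begin{gather}
\max\{\lambda\|\omega v\|^2,\ \|v_i\|^2/\rho_i\}\le2\|\bar\omega Av\|^2,\label{e:w1}\\
|\psi^T\bar H(\omega^2v)-\psi^T\bar\omega^2\bar Hv|\le2\gamma\sqrt\Delta\,\|\bar\omega\psi\|\,\|\omega v\|.\label{e:w2}
\end{gather}
\begin{proof}
Let $j$ be an endpoint of the edge $k$ with the larger weight. Then
\[
(\bar H\omega v)_k=\bar\omega_k(\bar Hv)_k\pm(\omega_j-\bar\omega_k)v_j,
\]
and $\omega_j-\bar\omega_k\le\gamma\bar\omega_k$. Therefore
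\[
\|A\omega v\|\le\|\bar\omega Av\|+\gamma\sqrt\Delta\|\omega v\|\le\|\bar\omega Av\|+\tfrac14\|A\omega v\| .
\]
Since $\omega_i=1$, (\ref{e:w1}) follows. The same identity for $\omega^2$, together with $\omega_j^2-\bar\omega_k^2\le2\gamma\bar\omega_k\omega_j$ and the Cauchy--Schwarz inequality, gives (\ref{e:w2}).
\end{proof}
\end{Lemma}

We also use Jackson's theorem.

\begin{Lemma}[{\cite[Ch.~7]{devore}}]\label{l:jackson}
Let $\phi$ be $2\pi$-periodic with $r$ continuous derivatives, and let $\ell\ge1$. The best uniform approximation of $\phi$ by trigonometric polynomials of degree at most $\ell$ has error at most $C_r\ell^{-r}\max|\phi^{(r)}|$.
\end{Lemma}

\section{Bearing-only formation control with time-varying disturbances}\label{s:form}
\subsection{Problem statement}
The leaders stay at their target positions, and the followers obey
\begin{equation}\label{e:form}
\dot p_i=\sum_{j\in\mathcal N_i}(g_{ij}-g_{ij}^*)+f_i(t),\qquad i\in\mathcal V_F,
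\end{equation}
where $\mathcal N_i$ is the set of neighbors and $g_{ij}=-g_{ji}$ is a bearing of $p_j-p_i$. Put $e=p-p^*$, $y=\bar He$, $z=z^*+y$, and $\psi=g-g^*$. Then
\begin{equation}\label{e:gen}
\dot e_j=-(\bar H^T\psi)_j+f_j,\qquad \psi_k\in\partial\Phi_k(y_k),
\end{equation}
for $j\in\mathcal V_F$, where $\Phi_k(y_k)=\|z_k\|-g_k^{*T}z_k$ is convex. A solution is an absolutely continuous function that satisfies (\ref{e:gen}) almost everywhere. The right side is bounded, upper semicontinuous in $e$, and has compact convex values, so solutions exist for all time \cite{filippov}. In particular, they continue through collisions.

\begin{Assumption}\label{a:dist}
Each $f_j$ is measurable, and $\|f_j(t)\|\le F_j$ for all $t$.
\end{Assumption}

\begin{Problem}
Find a disturbance threshold and an ultimate bound on each $\|e_i\|$ that do not deteriorate merely because the network has many agents.
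\end{Problem}

Both will be expressed through the \textit{local disturbance level}
\[
\mathcal F_i(Z)=\Big(\sum_{j\in\mathcal V_F}\omega_j^2F_j^2\Big)^{1/2},
\]
where the weights (\ref{e:weights}) are centered at $i$.

\subsection{Stability analysis for the formation control system}
We attach one Lyapunov function to each follower. The following lemma is stated so that it also covers localization.

\begin{Lemma}\label{l:lyap}
Consider (\ref{e:gen}) under Assumption \ref{a:dist}, with any convex functions $\Phi_k:\mathbb{R}^d\to\mathbb{R}$ such that $\Phi_k(0)=0$. Let $\mu=\lambda/(4Z)$ and
\[
W_i=\sum_k\bar\omega_k^2\Phi_k(y_k),\qquad U_i=W_i+\frac\mu2\|\omega e\|^2 .
\]
As long as
\begin{equation}\label{e:hyp}
\|\psi_k\|^2\le2y_k^T\psi_k,\qquad\|P_ky_k\|^2\le2Z\Phi_k(y_k)
\end{equation}
for all $k$, we have $\|e_i\|^2\le4Z\rho_iW_i$, $U_i\le\frac32W_i$, and, almost everywhere,
\begin{equation}\label{e:Udot}
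\dot U_i\le-\frac\mu4\Big(U_i-\frac{5\mathcal F_i(Z)^2}{\mu}\Big).
\end{equation}
\begin{proof}
Write $\mathcal F=\mathcal F_i(Z)$ and $D=\sum_k\bar\omega_k^2y_k^T\psi_k$. Convexity gives $W_i\le D$. By (\ref{e:w1}) and (\ref{e:hyp}), we have $\|e_i\|^2\le4Z\rho_iW_i$ and $\mu\|\omega e\|^2\le W_i$. Thus $U_i\le\frac32W_i\le\frac32D$.

Since $\|\bar\omega\psi\|^2\le2D$, the right side of (\ref{e:w2}) is at most $\frac14\sqrt{\mu D}\|\omega v\|$. Taking $v=e$ yields
\begin{align*}
\frac\mu2\frac{d}{dt}\|\omega e\|^2&\le-\mu D+\mu\|\omega e\|\big(\mathcal F+\tfrac14\sqrt{\mu D}\big)\\
&\le-\tfrac34\mu D+\mathcal F\sqrt{\mu D}.
\end{align*}
The function $t'\mapsto\Phi_k(y_k(t'))-\psi_k(t)^Ty_k(t')$ is minimal at $t'=t$. Hence $\frac d{dt}\Phi_k(y_k)=\psi_k^T\dot y_k$ almost everywhere. Take $v=\dot e$ in (\ref{e:w2}), and use $\bar H^T\psi=f-\dot e$ on the followers. This gives
\begin{align*}
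\dot W_i&\le-\|\omega\dot e\|^2+\|\omega\dot e\|\big(\mathcal F+\tfrac14\sqrt{\mu D}\big)\\
&\le\tfrac14\big(\mathcal F+\tfrac14\sqrt{\mu D}\big)^2 .
\end{align*}
Adding the two estimates, we obtain
\[
\dot U_i\le-\tfrac{47}{64}\mu D+\tfrac98\mathcal F\sqrt{\mu D}+\tfrac14\mathcal F^2\le-\tfrac38\mu D+\tfrac54\mathcal F^2,
\]
which implies (\ref{e:Udot}).
\end{proof}
\end{Lemma}

\begin{Theorem}\label{t:form}
Consider the formation control system (\ref{e:form}) under Assumption \ref{a:dist}, and suppose that
\begin{equation}\label{e:thr}
\max_i\mathcal F_i(2R)\le\frac1{200}\sqrt{\frac{\lambda}{\rho R^3}} .
\end{equation}
Then every solution satisfies
\begin{equation}\label{e:formbound}
\limsup_{t\to\infty}\|e_i(t)\|\le18R\sqrt{\rho_i/\lambda}\;\mathcal F_i(2R)
\end{equation}
for all $i\in\mathcal V_F$. Moreover, any two agents are at least $1/2$ apart after a finite time, and at all times if $e(0)=0$.
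\begin{proof}
Take $Z=2R$. By Lemma \ref{l:edge}, the first inequality in (\ref{e:hyp}) always holds, and
\begin{equation}\label{e:Py}
\|P_ky_k\|^2\le\|z_k\|^2\|\psi_k\|^2=2\|z_k\|\Phi_k(y_k).
\end{equation}
Put $E=\|e\|_\infty$, so that $\|z_k\|\le R(1+2E)$. Lemma \ref{l:lyap} therefore applies whenever $E\le1/2$. By (\ref{e:thr}),
\[
5\mathcal F_i^2/\mu\le \bar U:=1/(1000\rho R^2).
\]

\textit{Step 1: An invariant set.} Let $\mathcal K$ be the set on which $U_i\le1/(128\rho R)$ for all $i$. On $\mathcal K$, (\ref{e:w1}) and (\ref{e:Py}) give $E^2\le(1+2E)/32$, so $E\le1/4$. Thus (\ref{e:Udot}) holds in a neighborhood of $\mathcal K$, and $\mathcal K$ is forward invariant. A solution in $\mathcal K$ keeps the agents $1/2$ apart. It also satisfies $\limsup\|e_i\|^2\le80Z^2\rho_i\mathcal F_i^2/\lambda$, which gives (\ref{e:formbound}). It remains to show that every solution enters $\mathcal K$.

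\textit{Step 2: A reference solution.} Let $\tilde e$ be a solution with the same disturbance and $\tilde e(0)=0$. Along $\tilde e$, we have $U_i\le\bar U$ and $\|\tilde z_k\|\ge1/2$. Hence, for every center $i$,
\[
\|\bar\omega\tilde\psi\|^2\le4\bar U=1/(250\rho R^2).
\]
For any solution $e$, Lemma \ref{l:edge} gives
\[
\frac12\frac d{dt}\|e-\tilde e\|^2=-(z-\tilde z)^T(g-\tilde g)\le-\frac14\|\psi-\tilde\psi\|^2 .
\]
So $\|\psi-\tilde\psi\|$ takes arbitrarily small values. Consequently, at some time,
\[
\|\bar\omega\psi\|^2\le1/(200\rho R^2)\quad\text{for every center }i.
\]

\textit{Step 3: Entry.} At that time, (\ref{e:w1}) and (\ref{e:Py}) give $E^2\le(1+2E)^2/100$, so $E\le1/8$. Then $\|z_k\|\le2R$, and
\[
U_i\le\tfrac32W_i\le\tfrac32R\|\bar\omega\psi\|^2\le\frac{3}{400\rho R}<\frac1{128\rho R}.
\]
The solution is therefore in $\mathcal K$.
\end{proof}
\end{Theorem}

\begin{Remark}
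Neither $n$ nor $\|p^*\|$ appears in (\ref{e:thr}) or (\ref{e:formbound}). Disturbances are discounted exponentially, on a scale of order $\sqrt{R\Delta/\lambda}$ hops. The numerical constants are not optimized, so the bounds of \cite{bae} may be better for small networks.
\end{Remark}

\section{Bearing-based network localization with time-varying disturbances}\label{s:loc}
\subsection{Problem statement}
The leaders know their positions, and each follower updates its estimate by
\begin{equation}\label{e:loc}
\dot{\hat p}_i=-\sum_{j\in\mathcal N_i}P_{ij}(\hat p_i-\hat p_j)+f_i(t).
\end{equation}
The error $e=\hat p-p^*$ satisfies
\begin{equation}\label{e:lin}
\dot e=-Me+f
\end{equation}
with $M=\Bf$. The linearization of (\ref{e:form}) at the target is also (\ref{e:lin}), with
\[
M=\Bt:=A^T\operatorname{diag}(I_d/\|z_k^*\|)A .
\]
From now on, $M$ denotes either matrix. In both cases the edge weights lie in $[1/R,1]$. Define
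\[
\Gamma_c=\|M^{-1}\|_\infty,\qquad\Gamma_v=\sup_f\,\limsup_{t\to\infty}\|e(t)\|_\infty,
\]
where the supremum is over measurable $f$ with $\|f(t)\|_\infty\le1$. Restricting it to constant $f$ gives $\Gamma_c$.

For $M=\Bt$, these are the small-amplitude gains of (\ref{e:form}). Indeed, fix the network and let $e(0)=0$. A disturbance of size $\varepsilon$ gives $e=O(\varepsilon)$ by (\ref{e:Udot}). The solutions of (\ref{e:form}) and (\ref{e:lin}) then differ by $O(\varepsilon^2)$, uniformly in time.

\begin{Problem}
Determine how large $\Gamma_v$ can be in terms of $\lambda$, $\Gamma_c$, and $n$.
\end{Problem}

\begin{Lemma}\label{l:gain}
We have $1/\lambda\le\Gamma_c\le\Gamma_v$ and, for every $s>0$,
\[
\|(sI+M)^{-1}\|_\infty\le\Gamma_v\le\int_0^\infty\|\exp(-tM)\|_\infty\,dt .
\]
\begin{proof}
An induced norm dominates the spectral radius, and $\lambda_{\min}(M)\le\lambda$. This gives $1/\lambda\le\Gamma_c$. The integral bound follows from variation of constants. For the resolvent bound, take $f(t)=\exp(s(t-T))f_0$ on $[0,T)$ and repeat it periodically. At multiples of $T$, the error converges to
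\[
(I-\exp(-TM))^{-1}\int_0^T\exp(-t(sI+M))f_0\,dt .
\]
This tends to $(sI+M)^{-1}f_0$ as $T\to\infty$.
\end{proof}
\end{Lemma}

\subsection{Stability analysis for the localization system}
\begin{Theorem}\label{t:loc}
Under Assumption \ref{a:dist}, every solution of (\ref{e:loc}) satisfies
\[
\limsup_{t\to\infty}\|e_i(t)\|\le9\sqrt{\rho_i/\lambda}\;\mathcal F_i(1),\qquad i\in\mathcal V_F .
\]
\begin{proof}
Apply Lemma \ref{l:lyap} with $\Phi_k(y_k)=\frac12\|P_ky_k\|^2$ and $Z=1$. Condition (\ref{e:hyp}) holds everywhere, so $\limsup\|e_i\|^2\le80\rho_i\mathcal F_i^2/\lambda$.
\end{proof}
\end{Theorem}

\begin{Corollary}\label{c:equiv}
There are $c,C$, depending only on $d$ and $R$, such that $\|f(t)\|_\infty\le F$ for all $t$ implies
\begin{equation}\label{e:lam}
\limsup_{t\to\infty}\|e(t)\|_\infty\le CF\lambda^{-1-d/4}.
\end{equation}
This holds for (\ref{e:loc}) with any $F$, and for (\ref{e:form}) with $F\le c\lambda^{1+d/4}$. For a family of networks with common $d$ and $R$, the following are equivalent.

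(a) $\lambda$ is bounded away from zero.

(b) $\Gamma_c$ is bounded for $M=\Bf$.

(c) $\Gamma_v$ is bounded for $M=\Bf$.

(d) There are common constants $F_0,K>0$ such that all solutions of (\ref{e:form}) satisfy $\limsup\|e\|_\infty\le KF$ whenever $\|f(t)\|_\infty\le F\le F_0$.
\begin{proof}
By (\ref{e:vol}), both $\mathcal F_i(1)$ and $\mathcal F_i(2R)$ are at most $CF\lambda^{-d/4}$. Since $\rho\le1/\lambda$, Theorems \ref{t:form} and \ref{t:loc} give (\ref{e:lam}). Thus (a) implies (c) and (d). By Lemma \ref{l:gain}, (c) implies (b), and (b) implies (a).

Finally, assume (d). Let $v$ be an eigenvector of $\Bt$ for its smallest eigenvalue $\tilde\lambda\le\lambda$. The point $e=\varepsilon v$ is an equilibrium of (\ref{e:form}) under a constant disturbance $\varepsilon\tilde\lambda v+O(\varepsilon^2)$. Letting $\varepsilon\to0$ gives $K\tilde\lambda\ge1$, which proves (a).
\end{proof}
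\end{Corollary}

\subsection{Comparison with constant disturbances}
The idea of the next proof is to approximate $\exp(-tM)$ by a polynomial in $M^{-1}$. The constant gain controls the polynomial, and the symmetry of $M$ controls the remainder.

\begin{Theorem}\label{t:upper}
For every bearing localizable network and either choice of $M$,
\begin{equation}\label{e:upa}
\Gamma_v\le C\,\Gamma_c\frac{\sqrt n}{\log^2n}
\end{equation}
with an absolute constant $C$. Furthermore,
\begin{equation}\label{e:upb}
\Gamma_v\le C(d,R)\left(\frac{\Gamma_c}{\log^2(2+\Gamma_c)}\right)^{1+d/4}.
\end{equation}
\begin{proof}
\textit{Step 1: Approximation.} The symmetric matrix $N=M^{-1}/\Gamma_c$ has $\|N\|_\infty=1$, so its spectrum lies in $(0,1]$. For $\sigma=t/\Gamma_c$, consider
\[
\phi_\sigma(\theta)=\eta\big(\sigma^{-1/2}\sin(\theta/2)\big),\qquad\eta(u)=\exp(-1/u^2),
\]
with $\eta(0)=0$. This function is smooth, even, and $2\pi$-periodic. It satisfies $\max|\phi_\sigma^{(r)}|\le C_r\sigma^{-r/2}$. For $\sigma\le1$, this follows from the chain rule, because the derivatives of $\eta$ are bounded. For $\sigma\ge1$, it follows because each derivative of $\eta$ is $O(|u|^r)$ on $[-1,1]$.

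The best approximation in Lemma \ref{l:jackson} can be taken even. It is then a polynomial $q_t$ of degree at most $\ell$ in $x=\sin^2(\theta/2)$, and it approximates $\exp(-\sigma/x)$ on $(0,1]$. With $\tau=\Gamma_c/\ell^2$, the spectral theorem gives
\begin{equation}\label{e:eps}
\|\exp(-tM)-q_t(N)\|\le\epsilon(t):=\min\{1,C_r(\tau/t)^{r/2}\}.
\end{equation}
Comparison with the zero polynomial shows that $|q_t|\le2\exp(-\sigma)$ on $[0,1]$. Its coefficients in the Chebyshev basis $T_j(1-2x)$ are therefore at most $4\exp(-\sigma)$ in modulus. Since $\|I-2N\|_\infty\le3$, the Chebyshev recurrence gives $\|T_j(I-2N)\|_\infty\le7^j$. Hence
\begin{equation}\label{e:poly}
\int_0^\infty\|q_t(N)\|_\infty dt\le C\,7^\ell\,\Gamma_c .
\end{equation}

\textit{Step 2: Proof of (\ref{e:upa}).} Take $r=3$. The norm $\|\cdot\|_\infty$ of a matrix is at most $\sqrt n$ times its spectral norm. Lemma \ref{l:gain}, (\ref{e:eps}), and (\ref{e:poly}) thus give
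\[
\Gamma_v\le C\Gamma_c\big(7^\ell+\sqrt n/\ell^2\big).
\]
Choose $\ell=\lceil\frac18\log n\rceil$, so that $7^\ell\le7n^{1/4}$. This proves (\ref{e:upa}).

\textit{Step 3: Propagation.} Fix $t$ and a follower $i$. In this step, use the weights $\omega_j=\exp(-\beta\dist(i,j))$ with $\beta=(1+t)^{-1/2}$. If $\dot v=-Mv$ and $u=\omega v$, expansion over the edges gives
\begin{align*}
\tfrac12\tfrac{d}{dt}\|u\|^2&=-(\omega u)^TM(\omega^{-1}u)\\
&\le-u^TMu+(2\cosh\beta-2)\sum_{\{j,l\}\in\mathcal E}\|u_j\|\|u_l\|\\
&\le\Delta\beta^2\|u\|^2 .
\end{align*}
Consequently, $\|(\exp(-tM)f)_i\|\le\exp(\Delta)\|\omega f\|$ for every vector $f$.

Let $\|f\|_\infty\le1$, and split $f$ at the distance $h=\beta^{-1}\log(1/\epsilon(t))$ from $i$. By the last estimate and (\ref{e:vol}), the far part contributes at most
\[
C\exp(-\beta h/2)\beta^{-d/2}=C\sqrt{\epsilon(t)}\,\beta^{-d/2}
\]
to $\|(\exp(-tM)f)_i\|$. By (\ref{e:eps}), the near part contributes at most $\|q_t(N)\|_\infty+C\epsilon(t)(1+h)^{d/2}$. Therefore
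\[
\|\exp(-tM)\|_\infty\le\|q_t(N)\|_\infty+C(1+t)^{d/4}\sqrt{\epsilon(t)} .
\]

\textit{Step 4: Proof of (\ref{e:upb}).} Take $r=d+5$ and integrate to obtain
\[
\Gamma_v\le C7^\ell\Gamma_c+C\tau(1+\tau)^{d/4}.
\]
Choose $\ell=\lceil\frac18\log(2+\Gamma_c)\rceil$, so that $7^\ell\le7(2+\Gamma_c)^{1/4}$. Since $\Gamma_c\ge1/\Delta$ and $d/4\ge1/2$, both terms are at most $C\tau^{1+d/4}$.
\end{proof}
\end{Theorem}

\section{Worst-case examples}\label{s:ex}
The examples are built from two kinds of followers. A \textit{slider} is joined to two leaders in nearly opposite directions, so it moves easily along one line. A \textit{hinge} is joined only to two sliders. Within the plane of its two edges, a hinge at rest passes no force from one slider to the other. Constant disturbances therefore stay local. A moving hinge needs nonzero edge residuals to drive it, and these act on both sliders. Time-varying disturbances can thus cross the network and be concentrated on a few agents.

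Below, $b_1,\dots,b_d$ is the standard basis, and \textit{planar} refers to the span of $b_1$ and $b_2$.

\subsection{Networks with bounded range}
\begin{Theorem}\label{t:lower}
For every $d\ge2$ and $J\ge1$, there is a bearing localizable network with $R=100$ and $n\asymp2^{dJ}$ such that, for both choices of $M$,
\[
\Gamma_c\asymp n^{2/d}\log^2n,\qquad\Gamma_v\asymp n^{2/d+1/2}.
\]
The constants depend only on $d$. Hence (\ref{e:upa}) and (\ref{e:upb}) are attained up to constants, and the exponent $1+d/4$ in (\ref{e:lam}) cannot be lowered for either system.
\begin{proof}
\textit{Step 1: Parameters.} Let $a_j=b_1$ for even $j$ and $a_j=b_2$ for odd $j$. For $0\le j\le J$, let $Q_j$ be the set of $x\in\mathbb Z^d$ such that $a_j^Tx\in[2^j,2^{j+1})$ and all other coordinates lie in $[2^{j-1},2^{j+2})$. Only consecutive sets intersect, and
\[
|Q_j|\asymp2^{dj},\qquad|Q_j\cap Q_{j+1}|\asymp2^{dj}.
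\]
A \textit{sheet} of level $j$ consists of the points of $Q_j$ with a given value of $a_j^Tx$. Every sheet of level $j$ meets every sheet of level $j+1$ in the same number of points. Define
\[
\varphi_j=\frac16\Big(\frac1J+\frac1{(1+j)^2}+\frac1{(1+J-j)^2}\Big)
\]
and $\alpha_j=\sqrt{\varphi_j/|Q_j|}$. Then $\varphi_j\asymp\varphi_{j+1}$, $\alpha_j\asymp\alpha_{j+1}$, and
\begin{equation}\label{e:phi}
\begin{gathered}
\tfrac1{6J}\le\varphi_j\le\tfrac12,\qquad\varphi_0,\varphi_J\ge\tfrac16,\\
\textstyle\sum_j\varphi_j\le C,\qquad4^j\varphi_j^{-2}\le C4^J .
\end{gathered}
\end{equation}
For $j<J$, the intermediate value theorem gives $\theta_j\in(-\varphi_j,\pi/2)$ with
\[
\kappa_j:=\alpha_j\cos\theta_j=\alpha_{j+1}\sin(\theta_j+\varphi_j).
\]
Since $\cos^2\theta_j+\sin^2(\theta_j+\varphi_j)\ge1-\varphi_j$, we have $\kappa_j\asymp\alpha_j$. Put
\begin{align*}
\nu_j&=\cos\theta_j\,a_j+\sin\theta_j\,a_{j+1},\\
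\nu_j'&=\cos(\theta_j+\varphi_j)\,a_j+\sin(\theta_j+\varphi_j)\,a_{j+1}.
\end{align*}
Let $\xi_j$ and $\xi_j'$ be their images under the planar rotation by $\pi/2$. Set $o_0=0$ and $o_{j+1}=o_j+10(\xi_j+\xi_j')$. Finally, let $\vartheta=\varepsilon_02^{-J}$, where $\varepsilon_0=\varepsilon_0(d)\le1$ is fixed in Step 5.

\textit{Step 2: The network.} For $x\in Q_j$, place a slider at $100x+o_j$. Join it to two leaders of its own, displaced from it by $2(\pm\cos\vartheta\,a_j+\sin\vartheta\,a_{j+1})$. Join two sliders of one sheet if their sites are adjacent in $\mathbb Z^d$. For $x\in Q_j\cap Q_{j+1}$, place a hinge at $100x+o_j+10\xi_j$ and join it to the two sliders of the site $x$. Its edges have planar normals $\nu_j$ and $\nu_j'$.

The graph is connected, $n\asymp2^{dJ}$, and all edges have length $2$, $10$, or $100$. Agents of one site are at least $2$ apart. Let $x\in Q_j$ and $x'\in Q_l$ be at distance $\delta\ge1$. The largest coordinate of $x$ lies in $[2^j,2^{j+2})$, and similarly for $x'$, so $|j-l|\le\delta+2$. The agents of these two sites are thus at least $100\delta-20(\delta+2)-20\ge20$ apart. Hence (\ref{e:range}) holds.

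All leader edges have the same weight $w\in\{1,\frac12\}$. The two at a slider of level $j$ contribute a diagonal matrix. Its entry in the direction $a_j$ is
\[
s=2w\sin^2\vartheta\le\tfrac12,
\]
and its other entries are at least $1/2$. Thus
\[
M=s\Pi+M_1,\qquad M_1\succeq0,
\]
where $\Pi$ is the orthogonal projection that keeps only the $a_j$-component of each slider of level $j$, for all $j$.

Let $\mathcal Z$ be the kernel of $M_1$. In an element of $\mathcal Z$, each sheet of level $j$ is translated along $a_j$ by an arbitrary amount. Each hinge then has the unique planar displacement that annihilates its two edge residuals. As $\Pi$ is injective on $\mathcal Z$, the network is localizable.

\textit{Step 3: Constant disturbances.} Let $Mv=f$ with $\|f\|_\infty\le1$. Every edge is planar or parallel to a coordinate axis. Hence the planar components decouple from each coordinate $l\ge3$.

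Such a coordinate satisfies a scalar grounded Laplace equation. Its value at a hinge is within $C$ of an average of two slider values. Every slider is joined to a leader, so the equation at a slider of largest modulus bounds this coordinate by $C$.

The planar equation at a hinge says that a linear combination of $\nu_j$ and $\nu_j'$, with the weighted edge residuals as coefficients, has norm at most one. Both residuals are therefore at most $C/\varphi_j\le CJ$. Move them to the right side of the slider equations. On each sheet, each planar coordinate $u$ then solves $(s'I+L)u=f'$. Here $L$ is a scalar graph Laplacian, $s'\ge s$, and $\max|f'|\le CJ$. The maximum principle gives $\max|u|\le CJ/s$. Solving for the hinge displacements costs one more factor $C/\varphi_j$. Thus
\begin{equation}\label{e:Gc}
\Gamma_c\le CJ^2/s .
\end{equation}

\textit{Step 4: A spectral gap.} We claim that
\begin{equation}\label{e:gap}
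\min_{v'\in\mathcal Z}\|v-v'\|^2\le C4^J\,v^TM_1v,
\end{equation}
with $C$ independent of $\vartheta$. Subtract an element of $\mathcal Z$ so that the $a_j$-component has mean zero on each sheet of level $j$. A sheet is a rectangular grid with sides at most $2^{j+2}$, and its edges are orthogonal to $a_j$. The Poincar\'e inequality on this grid controls the $a_j$-component, and the leader edges control the other components. So the sum of $\|v_i\|^2$ over the sliders of level $j$ is at most $C4^j$ times the part of $v^TM_1v$ due to their sheet and leader edges.

The two projections at a hinge sum to at least $(1-\cos\varphi_j)I_d$. The squared displacement of the hinge is thus at most $C\varphi_j^{-2}$ times the sum of its squared edge residuals and the squared displacements of its sliders. Summing and using (\ref{e:phi}) proves (\ref{e:gap}).

\textit{Step 5: Time-varying disturbances.} Let $f$ equal $\alpha_Ja_J$ on the sliders of level $J$ and zero elsewhere. Then $\|f\|\le1$ and $\|f\|_\infty\le C/\sqrt n$. Put $u=s(sI+M)^{-1}f$, so that
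\[
(I+\Pi+M_1/s)u=f .
\]
It follows that $\|u\|\le1$ and $u^TM_1u\le s$. Let $u^0$ be the projection of $u$ onto $\mathcal Z$ in the inner product defined by $I+\Pi$. By (\ref{e:gap}),
\begin{equation}\label{e:gal}
\|u-u^0\|^2\le C4^Js\le C\varepsilon_0^2 .
\end{equation}

The vector $u^0$ is the unique minimizer of $\frac12v^T(I+\Pi)v-f^Tv$ on $\mathcal Z$. This function is unchanged when the translations of the sheets of one level are permuted. So in $u^0$, all sliders of level $j$ have one displacement, say $\zeta_j\alpha_ja_j$. For such a vector, the displacement $h$ of a hinge solves $\nu_j^Th=\kappa_j\zeta_j$ and $\nu_j'^Th=\kappa_j\zeta_{j+1}$. Hence
\[
\|h\|^2=\kappa_j^2\Big(\frac{\zeta_j^2+\zeta_{j+1}^2}{1+\cos\varphi_j}+\frac{\cos\varphi_j}{\sin^2\varphi_j}(\zeta_{j+1}-\zeta_j)^2\Big).
\]
Since $|Q_j\cap Q_{j+1}|\kappa_j^2\asymp\varphi_j$, the sequence $\zeta$ minimizes
\[
\frac12\sum_{j\le J}m_j\zeta_j^2+\frac12\sum_{j<J}\chi_j(\zeta_{j+1}-\zeta_j)^2-\varphi_J\zeta_J,
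\]
where $m_j\asymp\varphi_j$ and $\chi_j\asymp1/\varphi_j$ do not depend on $\vartheta$. Partial sums of the stationarity equations give, for $j<J$,
\[
\chi_j(\zeta_{j+1}-\zeta_j)=\sum_{l\le j}m_l\zeta_l,\qquad\sum_{l\le J}m_l\zeta_l=\varphi_J .
\]
Thus $\zeta$ is positive and increasing. By (\ref{e:phi}), the first equation gives $\zeta_{j+1}\le(1+C\varphi_j)\zeta_j$, and so $\zeta_J\le C\zeta_0$. The second gives $\zeta_J\ge c$. Therefore $\|u^0\|_\infty\ge\alpha_0\zeta_0\ge c$.

Now fix $\varepsilon_0$ so small that (\ref{e:gal}) gives $\|u\|_\infty\ge c/2$ for both choices of $M$. Lemma \ref{l:gain} yields
\begin{equation}\label{e:Gv}
\Gamma_v\ge c\sqrt n/s .
\end{equation}

Finally, $1/s\asymp n^{2/d}$ and $J\asymp\log n$. Combining (\ref{e:Gc}) and (\ref{e:Gv}) with (\ref{e:upa}) gives both two-sided estimates. The statement about (\ref{e:lam}) follows from $1/\lambda\le\Gamma_c$.
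\end{proof}
\end{Theorem}

\subsection{Networks without a range bound}
The last example shows that a degree bound cannot replace the range bound in Corollary \ref{c:equiv}.

\begin{Theorem}\label{t:tree}
For every $d\ge2$ and $0<\varepsilon<1/2$, there are arbitrarily large bearing localizable networks such that, for $M=\Bf$,
\[
\Delta\le C,\qquad1/\lambda\le\Gamma_c\le C,\qquad\Gamma_v\ge c\,n^{1/2-\varepsilon}.
\]
The constants depend only on $d$ and $\varepsilon$.
\begin{proof}
Fix an integer $q\ge4$ and put $s=1/q$. Take a complete $q$-ary tree of depth $J$, with a slider at each vertex and a hinge on each edge. Each slider has two leaders of its own in the directions $\pm\cos\vartheta\,b_1+\sin\vartheta\,b_2$, where $2\sin^2\vartheta=s$. The edges from a hinge to the parent and to the child are planar, with respective normals
\[
\nu=\sqrt s\,b_1+\sqrt{1-s}\,b_2,\qquad\nu'=(b_1+b_2)/\sqrt2 .
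\]
The graph is a tree, so the edge lengths can be chosen one at a time to make all positions distinct. A rescaling gives unit spacing. We have $\Delta\le q+3$ and $n\le8q^J$. Each slider is determined by its leaders, and each hinge by its sliders, so the network is localizable. The angle between $\nu$ and $\nu'$ is at least $\pi/12$. Step 3 above, with each sheet reduced to one slider, gives $\Gamma_c\le C(q,d)$.

We now work in the plane. The leader edges and the term $sI$ contribute $S=\operatorname{diag}(2s,2)$ to each slider block of $sI+M$. Put
\begin{gather*}
\eta_0=\nu^T\nu'\in[1/\sqrt2,1],\qquad\eta_1=\nu^TS^{-1}\nu\le1,\\
\eta_2=\nu^TS^{-1}\nu'\asymp\sqrt q,\qquad\eta_3=\nu'^TS^{-1}\nu'\le q .
\end{gather*}
Starting from $\tau_0=1$ and $\tau'_{-1}=0$, define
\begin{align*}
q\eta_0\tau_j'&=(1+q+q\eta_1)\tau_j-\eta_2\tau'_{j-1},\\
q\eta_2\tau_{j+1}&=(1+q+\eta_3)\tau_j'-q\eta_0\tau_j .
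\end{align*}
With an absolute constant $C$, these equations imply
\[
|\tau_{j+1}|+|\tau'_{j+1}|\le Cq^{-1/2}(|\tau_j|+|\tau_j'|).
\]
Give the sliders of depth $j$, and the hinges just below them, the respective displacements
\[
v_j=S^{-1}(q\tau_j\nu-\tau'_{j-1}\nu'),\qquad h_j=q(\tau_j'\nu'-\tau_j\nu).
\]
The recursion says exactly that $\tau_j=\nu^T(h_j-v_j)$ and $\tau_j'=\nu'^T(v_{j+1}-h_j)$. Hence $sI+M$ maps this displacement to the vector that equals $q\tau_J\nu$ at the sliders of depth $J$ and vanishes elsewhere. Since $\|v_0\|\ge q/2$, Lemma \ref{l:gain} gives
\[
\Gamma_v\ge\frac1{2|\tau_J|}\ge c\,(\sqrt q/C)^J .
\]
It remains to choose $q$ with $q^\varepsilon\ge C$.
\end{proof}
\end{Theorem}

\begin{Remark}
A network can pass a tolerance test for every constant disturbance and still fail it, by a factor of order $\sqrt n/\log^2n$, for a periodic disturbance of the same amplitude. The examples are worst cases and contain nearly collinear edges. For a given network, Theorems \ref{t:form} and \ref{t:loc} can give much better bounds. For instance, if $d=2$ and both $R$ and $\rho$ are bounded, they give a gain of order $1/\lambda$, which is the least possible by Lemma \ref{l:gain}.
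\end{Remark}

\section{Conclusion}\label{s:con}
For undirected localizable networks with fixed leaders, we determined the exact worst-case order of the gap between constant and time-varying disturbances. The ratio of the gains is of order $\sqrt n/\log^2n$. Under unit spacing and bounded range, the worst-case time-varying gain is of order $(\Gamma_c/\log^2(2+\Gamma_c))^{1+d/4}$, so the ambient dimension enters the exponent. We also proved explicit agentwise bounds, which hold globally for the nonlinear formation law below a disturbance threshold.

For formation control, the lower bounds concern small amplitudes, and we have not shown that the threshold (\ref{e:thr}) is optimal. Leaderless formations and directed networks are not covered, since the proofs use fixed leaders and the symmetry of the bearing Laplacian.

\begin{thebibliography}{99}
\bibitem{tron} R. Tron, J. Thomas, G. Loianno, K. Daniilidis, and V. Kumar, ``Bearing-only formation control with auxiliary distance measurements, leaders, and collision avoidance,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2016.
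\bibitem{zhao19} S. Zhao, Z. Li, and Z. Ding, ``Bearing-only formation tracking control of multiagent systems,'' \emph{IEEE Trans. Autom. Control}, vol. 64, 2019.
\bibitem{zhao16} S. Zhao and D. Zelazo, ``Localizability and distributed protocols for bearing-based network localization in arbitrary dimensions,'' \emph{Automatica}, vol. 69, 2016.
\bibitem{zhao17} S. Zhao and D. Zelazo, ``Translational and scaling formation maneuver control via a bearing-based approach,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 4, 2017.
\bibitem{bae} Y.-B. Bae, S.-H. Kwon, Y.-H. Lim, and H.-S. Ahn, ``Distributed bearing-based formation control and network localization with exogenous disturbances,'' arXiv:2007.07458, 2020.
\bibitem{cheng} H. Cheng and J. Huang, ``Bearing-based formation with disturbance rejection,'' arXiv preprint, 2023.
\bibitem{trinh} M. H. Trinh, C. V. Nguyen, Q. V. Tran, and T. V. Pham, ``Adaptive stabilization of a leaderless bearing-constrained formation with disturbances,'' arXiv:2609.06355, 2026.
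\bibitem{rantzer} A. Rantzer, ``Scalable control of positive systems,'' \emph{Eur. J. Control}, vol. 24, 2015.
\bibitem{besselink} B. Besselink and S. Knorn, ``Scalable input-to-state stability for performance analysis of large-scale networks,'' \emph{IEEE Control Syst. Lett.}, vol. 2, 2018.
\bibitem{silva} G. F. Silva, A. Donaire, R. Middleton, A. McFadyen, and J. Ford, ``Scalable input-to-state stability of nonlinear interconnected systems,'' \emph{IEEE Trans. Autom. Control}, vol. 70, pp. 1824--1834, 2025.
\bibitem{demko} S. Demko, W. F. Moss, and P. W. Smith, ``Decay rates for inverses of band matrices,'' \emph{Math. Comp.}, vol. 43, 1984.
\bibitem{motee} N. Motee and A. Jadbabaie, ``Optimal control of spatially distributed systems,'' \emph{IEEE Trans. Autom. Control}, vol. 53, 2008.
\bibitem{combes} J. M. Combes and L. Thomas, ``Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators,'' \emph{Comm. Math. Phys.}, vol. 34, 1973.
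\bibitem{davies} E. B. Davies, \emph{Heat Kernels and Spectral Theory}. Cambridge Univ. Press, 1989.
\bibitem{barooah} P. Barooah and J. P. Hespanha, ``Estimation on graphs from relative measurements,'' \emph{IEEE Control Syst. Mag.}, vol. 27, 2007.
\bibitem{devore} R. A. DeVore and G. G. Lorentz, \emph{Constructive Approximation}. Springer, 1993.
\bibitem{filippov} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\end{thebibliography}

\end{document}
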